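# Limits of Sampling for Motif-based Graph Bisection: A Domino Effect for Every Near-Optimal Kernel

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we ask whether sampling can reproduce the partition that motif-based graph partitioning (MGP) computes from exact edge weights. We consider bisections of $n$-vertex graphs and any partitioning kernel with approximation ratio $1-\epsilon$, for a small constant $\epsilon$. A sampling method succeeds if its output has a fixed positive overlap with the kernel's exact-weight output, and it may know the kernel's random seed. We prove two bounds on the success probability, each up to the kernel's own failure probability. First, for every connected motif there are bounded-degree graphs on which deleting each edge with probability $\delta$ leaves success probability $O(e^{-\Omega(\delta n)})$. Second, when weights are accessible only through bounded unbiased samples, $\theta\ge n$ adaptive samples succeed with probability $O(e^{-\Omega(n^2/\theta)})$, on a graph where $O(n)$ samples already give near-optimal quality. An exponential-time kernel with uniform sampling matches both exponents up to constant factors.**

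## I. Introduction

Motif-based graph partitioning weights each edge by the number of motif instances that contain it, and then calls a graph partitioning (GP) kernel. Since exact weights are expensive, Huang, Li, Bao and Li [1] estimate them by sampling. Their framework SMGP aims to turn an $\alpha$-approximate kernel into an $(\alpha-2\epsilon)$-approximate method.

That guarantee concerns the objective value, but the authors of [1] also want the partition itself to be stable. They warn that a few inaccurate weights may start a *domino effect* that alters the whole plan. Their adaptive framework SMGP+ therefore directs samples to the edges most likely to start one.

We study how far the guarantee can be extended from the value to the partition. For an exact optimizer, a tie is an obvious obstacle. However, an approximate kernel can break near-ties with a random seed and share that seed with the sampler. One might then expect adaptive sampling to recover most of the partition cheaply. We show that it can fail to place even 51% of the vertices, whichever near-optimal kernel is used.

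Our contributions are listed below. They concern two parts of equal size, and $\epsilon$ is a small constant that depends on the motif and the required overlap. The probability bounds omit the kernel's failure probability.

1) We construct, for every connected motif, bounded-degree graphs whose near-optimal bisections form nearly orthogonal clusters. Each cluster is near-optimal for only an exponentially small fraction of the inputs (Section III).
2) We prove that on these graphs, with their true motif weights, losing $t$ random edges in expectation leaves success probability $O(e^{-\Omega(t)})$. We also show that every algorithm with expected ratio $1-\epsilon$ has average sensitivity $\Omega(n)$, the largest possible order (Section IV-B).
3) We prove that $\theta\ge n$ adaptive weight samples succeed with probability $O(e^{-\Omega(n^2/\theta)})$, in a model where samples are the only source of information about the weights (Section IV-C).
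4) We match both exponents with an exponential-time kernel (Section V). It needs only uniform samples, so on our instances adaptivity saves at most a constant factor when the kernel may be chosen freely.

## II. Problem Formulation

Let $G$ have an even number $n$ of vertices and $m$ edges. Let $Q$ be a connected undirected motif with $r\ge2$ vertices. All procedures are assumed to be measurable, and their running time is unrestricted.

**Definition 1** (Motif Weights). *An instance of $Q$ is an induced subgraph of $G$ isomorphic to $Q$. The motif weight $w_e$ counts the instances that contain $e$.*

**Definition 2** (Plan and Overlap). *A plan is a vector $\phi\in\{\pm1\}^{V(G)}$ with sum zero. For weights $w\ge0$ of total $W$, let $z_w(\phi)$ be the weight of the non-crossing edges. Put $Cut(\phi)=W-z_w(\phi)$ and $OPT=\max_\phi z_w(\phi)$. The overlap of $\psi\in\{\pm1\}^{V(G)}$ with $\phi$ is $|\langle\psi,\phi\rangle|/n$.*

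Overlap $\gamma$ means agreement on a $(1+\gamma)/2$ fraction of the vertices, up to swapping the sides. A random guess has overlap $o(1)$ with high probability.

**Definition 3** (Accurate Kernel). *A kernel maps $G$, $w$ and a random seed $\xi$ to a plan $M(G,w,\xi)$. It is $(\epsilon,\beta)$-accurate on a family of inputs if, on each of them, $z_w(M(G,w,\xi))\ge(1-\epsilon)OPT$ with probability at least $1-\beta$.*

Some accuracy must be required, since a kernel that ignores its input is trivial to reproduce. We consider two kinds of sampling method. Both know the kernel, its seed and the family of inputs.

**Definition 4** (Edge Sampling). *The method sees $G$ after each edge has been deleted independently with probability $\delta$.*

**Definition 5** (Adaptive Weight Sampling). *The method knows $G$ and a bound $\eta$, but not $w$. In each of $\theta$ steps it chooses an edge $e$, using all earlier answers, and receives a fresh random value in $[0,\eta]$ with mean $w_e$.*

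A subgraph expansion started at $e$ gives such a value by inverse probability weighting [1], [2]. Definition 5 retains only boundedness and unbiasedness, the two properties on which the analysis in [1] rests. Its hidden weights need not be motif counts of $G$. Otherwise a method could count the instances itself and take no samples.

## III. Construction of Hard Instances

We first construct a set function with clustered near-optima. We then simulate weighted edges by copies of $Q$ and encode the function as a bisection problem.

### A. A Clustered Objective

Let $N$ be even. A *half-set* is a subset of $[N]$ of size $N/2$. Write $\mathrm{corr}(A,B)=1-2|A\triangle B|/N$. Given a set of tuples $\mathcal T\subseteq[N]^q$ and $x\in[0,1]^N$, define

$$F(A)=|\mathcal T\cap A^q|,\qquad h_x(A)=\frac12\Big(\sum_{i\in A}x_i-\sum_{i\notin A}x_i\Big),\qquad F_x=F+a\,h_x .$$

On half-sets, $|h_x|\le N/4$. Let $\deg(i)$ count the occurrences of $i$ in $\mathcal T$, with multiplicity.

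**Lemma 1.** *Talagrand's inequality [3, Section 7.7]. Let $Y$ be an integer-valued function of independent bits. Suppose that changing one bit changes $Y$ by at most 1, and that whenever $Y\ge j$, some $j$ bits certify this. Then, for $j,s>0$,*
$$\mathbb P[Y\ge j]\cdot\mathbb P[Y\le j-s]\le e^{-s^2/(4j)}.$$

**Lemma 2.** *Let $0<g\le1/2$ and $0<a\le g^2/16$. Let $x$ be uniform on $\{0,1\}^N$ or on $[0,1]^N$. There are integers $q\ge3$, $K$ and a constant $c\in(0,1)$ such that, for all large even $N$, there exist a set $\mathcal T$ with all degrees at most $K$, disjoint families of half-sets called clusters, and a set $X$ with $\mathbb P[x\in X]\ge1-e^{-cN}$, with the following properties. Call a half-set $x$-good if its $F_x$-value is within $cN$ of the maximum over half-sets.*

1) *Sets in the same cluster have $\mathrm{corr}\ge1-g$. Sets in different clusters have $|\mathrm{corr}|\le g$.*
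2) *For $x\in X$, every $x$-good set belongs to a cluster.*
3) *For each cluster $y$, the set $U_y$ of all $x\in X$ for which $y$ contains an $x$-good set has probability at most $e^{-cN}$.*

*Proof.* Let $I(u)=u\ln u-u+1$, and let $u_*\in(2.3,2.4)$ solve $I(u_*)=\ln2$. We have $1/2<I'<1$ on $[2,u_*]$. By the Chernoff bound, a binomial variable with mean at most $L$ reaches $uL$ with probability at most $e^{-LI(u)}$, for $u\ge1$.

Set $t=a/128$ and $\nu=a^2/20480$, so that $at/8-8t^2=10\nu$. Choose $\kappa\in(0,\nu]$ whose binary entropy, in nats, is at most $\nu$. Choose $q\ge3$ so that $\mu=(1-\kappa)^q$ satisfies $\mu\le\nu^2/72$ and $(e\mu/\nu)^\nu\le1/4$.

Include each tuple in $\mathcal T$ independently with probability $N/(N/2)^q$. Then $\mathbb EF(A)=N$ for each half-set $A$. Call $A$ *high* if $F(A)\ge(u_*-a)N$, and call $A,B$ *close* if $|A\triangle B|<\kappa N$. If two half-sets are not close, then $\mathbb EF(A\cap B)\le\mu N$.

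**Clusters.** With probability $1-o(1)$, all half-sets $A,B$ satisfy the following.

- (a) $F(A)\le(u_*+\nu)N$.
- (b) If $A,B$ are not close, then $F(A\cap B)\le\nu N$.
- (c) If $A,B$ are high and not close, then $|\mathrm{corr}(A,B)|<g$.

Statements (a) and (b) are union bounds over at most $2^N$ sets, with individual failure probabilities at most $e^{-NI(u_*+\nu)}$ and $(e\mu/\nu)^{\nu N}$.

If (b) holds and a pair violates (c), then $A^q\cup B^q$ contains at least $2(u_*-2a)N$ tuples of $\mathcal T$. This count has mean at most $2N$, so it is that large with probability at most $4^{-N}e^{4aN}$. At most $2\cdot4^Ne^{-g^2N/2}$ pairs have $|\mathrm{corr}|\ge g$. Since $4a\le g^2/4$, statement (c) follows.

By (c) and $1-4\kappa>g$, closeness is an equivalence relation on high sets. Its classes are the clusters, and they satisfy property 1.

**A lower bound on the maximum.** Let the half-set $T$ take the index with the larger $x$-value from each pair $\{2i-1,2i\}$. Then $h_x(T)$ is a sum of $N/2$ independent bounded terms and has mean at least $N/12$. Hence $h_x(T)\ge N/14$ with probability $1-e^{-\Omega(N)}$. Fix such an $x$.

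At least $e^{(\ln2-3t^2)N-o(N)}$ half-sets satisfy $|A\cap T|=\lceil(1/2+t)N/2\rceil$. Their average $h_x$-value is at least $2t\,h_x(T)\ge tN/7$. Since $h_x\le N/4$, at least a $t/14$ fraction of them have $h_x(A)\ge tN/8$. Call this subfamily $\mathcal A$. For large $N$ we have $|\mathcal A|\ge e^{(\ln2-4t^2)N}$.

Let $u$ be the largest multiple of $1/N$ not exceeding $u_*-8t^2-2\nu$. Then $I(u)\le\ln2-4t^2-\nu$. Let $S$ count the sets $A\in\mathcal A$ with $F(A)=uN$. Stirling's formula gives
$$\mathbb ES=|\mathcal A|\,e^{-NI(u)+o(N)}\ge e^{\nu N-o(N)}.$$
If $A,B$ are not close and $L=\mathbb EF(A\cap B)$, then
$$\begin{aligned}\mathbb P[F(A)=F(B)=uN]&\le u^{-2uN}\,\mathbb E\,u^{F(A)+F(B)}\\&\le u^{-2uN}e^{2(u-1)(N-L)+(u^2-1)L}\le e^{-2NI(u)+2\mu N},\end{aligned}$$
because $(u-1)^2\le2$. Each set is close to at most $e^{\nu N}$ sets, so close pairs contribute at most $e^{\nu N}\mathbb ES$ to $\mathbb E[S^2]$. Thus $\mathbb E[S^2]\le e^{2\mu N+o(N)}(\mathbb ES)^2$, and $\mathbb P[S>0]\ge e^{-3\mu N}$.

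Lemma 1 applies to $Y=\max_{A\in\mathcal A}F(A)$ and gives
$$\mathbb P[Y\le(u-\nu)N]\le e^{3\mu N-\nu^2N/12}\le e^{-\nu^2N/24}.$$
Outside this event, the maximum over half-sets satisfies
$$\max_AF_x(A)\ge(u-\nu+at/8)N\ge(u_*+7\nu)N-1.\tag{1}$$
Let $X$ be the set of $x$ satisfying (1). Averaging over $x$ and applying Markov's inequality shows that, with probability $1-o(1)$ over $\mathcal T$, we have $\mathbb P[x\notin X]\le e^{-\Omega(N)}$.

**Each cluster is rarely good.** Let $x\in X$, and let $F_x(A)$ be within $2\nu N$ of the maximum. Then $F_x(A)\ge(u_*+4\nu)N$. Since $h_x\le N/4$, the set $A$ is high. By (a) and $a\le1$, we also have $h_x(A)\ge3\nu N$.

Fix a representative $A_y$ of each cluster $y$. If $A$ lies in $y$, then $h_x(A_y)\ge3\nu N-\kappa N/2\ge2\nu N$. For fixed $y$, Hoeffding's inequality bounds the probability of this event by $e^{-32\nu^2N}$.

**Degrees.** Delete every tuple that contains an index of degree above $K$. This removes at most $\sum_i\deg(i)^2/K$ tuples, and $\mathbb E[\deg(i)^2]=O_q(1)$. For a large constant $K$, at most $\nu N$ tuples are removed with probability at least $1/2$.

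Fix a $\mathcal T$ for which this and the preceding events hold, and keep its clusters and its set $X$. A half-set within $\nu N$ of the maximum after the deletion was within $2\nu N$ before it. Properties 2 and 3 follow for small enough $c\le\nu$. □

### B. Wires Made of Motif Instances

Gluing copies of $Q$ can create unintended instances. The following gadget has a cut value that does not depend on its surroundings.

Choose two vertices of $Q$ as its entry and exit. A *chain* is a sequence of copies of $Q$ in which each exit is identified with the next entry. In the two-way infinite chain, all copies receive the same motif weights, each at least 1. We call these the *periodic* weights. Let $\lambda\ge1$ be the minimum entry–exit cut of one copy under them.

A *wire* is a chain of $10r$ copies, possibly with some edges of copy $6r$ deleted. Its *terminals* are the exits of copies $r$ and $9r$. A wire will always be an induced subgraph that meets the rest of the graph only at its terminals. Its *capacity* is the least motif weight cut inside it when its terminals are on opposite sides.

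**Lemma 3.** *The capacity of a wire does not depend on the rest of the graph, and an intact wire has capacity $\lambda$. There is a wire of capacity $\lambda$, called a switch, in which deleting one further edge, the switch edge, lowers the capacity to $(1-b)\lambda$ for some $b\in(0,1]$. After this deletion, each vertex remains connected to a terminal.*

*Proof.* The capacity is the smallest entry–exit cut among copies $r+1,\dots,9r$. An instance containing an edge stays within distance $r-2$ of that edge. Hence the weights in copies $2r+1,\dots,8r$ do not depend on the rest of the graph, and copy $3r$ has the periodic weights.

Now consider a copy between the terminals whose index is outside $5r+1,\dots,7r-1$. Every instance through one of its edges in the infinite chain is still present, so its cut is at least $\lambda$. The capacity is therefore the minimum of $\lambda$ and the cuts of copies $5r+1,\dots,7r-1$. This proves the first two claims.

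Delete, one at a time, the edges of an inclusion-minimal entry–exit cut of copy $6r$. The capacity starts at $\lambda$ and ends at 0. Its first decrease defines the switch. Minimality of the cut gives the connectivity claim. □

### C. From the Objective to Bisection

Fix $\gamma\in(0,1)$ and put $g=\gamma^2/8$. We build a graph with $N$ switches and obtain two families of inputs from it.

- **Family A** has $x\in\{0,1\}^N$. The graph $G_x$ omits switch edge $i$ when $x_i=1$, and it carries its true motif weights.
- **Family B** has $x\in[0,1]^N$. The graph is built with $Q$ a single edge and does not depend on $x$. Switch edge $i$ has weight $3/4-x_i/2$, and all other edges have weight 1.

In both families, switch $i$ has capacity $\lambda(b_0-bx_i)$ for constants $0<b\le b_0\le1$. Choose an integer $D$ with $a=b/D\le g^2/16$, apply Lemma 2, and set $\Lambda=D(K+q)$. The graph has the following parts.

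1) **Blocks.** For each $i\in[N]$, take a vertex $v_i$ and attach copies of $Q$, called *petals*, that share only $v_i$. Together they form a block of $R$ vertices, where $R$ is a large constant.
2) **Anchors.** Take one anchor vertex for each index and each tuple. Connect the anchors by a bounded-degree graph of edge expansion at least 1, and replace each of its edges by $\Lambda$ intact wires.
3) **Tuples.** Take one vertex for each tuple in $\mathcal T$. Join it to its anchor by $D(q-1)$ intact wires, and to $v_i$ by $D$ intact wires for each occurrence of $i$.
4) **Switches.** Join $v_i$ to its anchor by $D(K+1-\deg(i))$ intact wires and by switch $i$.

At most $C_0N$ vertices lie outside the blocks, where $C_0$ does not depend on $R$. Given a large even $n$, let $N$ be the largest even integer not exceeding $n/(R+C_0)$. Attach a path to an anchor to reach $n$ vertices. At most $2C_0N$ vertices now lie outside the blocks.

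The graphs are connected and have bounded degrees and weights. For large $R$ they satisfy $n/2\le W=O(N)$. Let $\sigma_y$ be the vector equal to $+1$ on the blocks of the representative $A_y$, to $-1$ on the other blocks, and to 0 elsewhere. By Lemma 2,
$$|\langle\sigma_y,\sigma_{y'}\rangle|\le gn\qquad\text{for }y\ne y'.\tag{2}$$

**Lemma 4.** *There are constants $R$ and $\epsilon>0$ such that the following holds in either family for large $n$. If $x\in X$ and $z_w(\phi)\ge(1-\epsilon)OPT$, then there is a cluster $y$ with $x\in U_y$ such that $\phi$ or $-\phi$ differs from $\sigma_y$ on at most $\gamma n/4$ vertices.*

*Proof.* Suppose first that all anchors are on the negative side, and let $A=\{i:v_i\text{ is positive}\}$. Consider a tuple with $j$ coordinates in $A$. Placing its vertex optimally separates the terminals of
$$D\min\{j,\,2q-1-j\}=D\,(j-\mathbb 1[j=q])$$
wires. The least total weight cut inside wires is therefore $\lambda\,\mathrm{cost}(A)$, where
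$$\mathrm{cost}(A)=(D(K+1)+b_0)|A|-DF(A)-b\sum_{i\in A}x_i .$$
On half-sets, this is a constant depending on $x$ minus $DF_x(A)$. Adding or removing one index changes it by at most $\Lambda$.

**An upper bound on the minimum cut.** Every $A$ has a placement of all vertices with cut exactly $\lambda\,\mathrm{cost}(A)$, in which each block stays whole. Fix one minimum cut in each wire. Then changing $A$ by one index moves $O(1)$ vertices.

Let $A^*$ maximize $F_x$ among half-sets, and put $s=\lceil2C_0N/R\rceil$. Removing $s$ indices from $A^*$ leaves at most $n/2$ positive vertices, and adding $s$ indices gives at least $n/2$. Some intermediate placement is thus balanced up to $O(1)$ vertices. Moving these gives
$$\min Cut\le\lambda\,\mathrm{cost}(A^*)+2\lambda\Lambda C_0N/R+O(1).\tag{3}$$

**A lower bound on the cut of $\phi$.** Choose the sign of $\phi$ so that at least half of the anchors are negative. If $j$ anchors are positive, the wires between anchors cost at least $\lambda\Lambda j$. Moving those anchors to the negative side raises the total capacity of the other separated wires by at most this amount. The wires therefore cost at least $\lambda\,\mathrm{cost}(A)$.

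Let $\ell$ count the block vertices that $\phi$ separates from their $v_i$. At least $\ell/r$ petals are cut, and each costs at least 1. Since $\phi$ is balanced, some half-set $A'$ satisfies $|A\triangle A'|\le(\ell+2C_0N)/R$. For $R\ge2r\lambda\Lambda$, we obtain
$$Cut(\phi)\ge\lambda\,\mathrm{cost}(A')+\ell/(2r)-2\lambda\Lambda C_0N/R.\tag{4}$$

**Comparison.** We have $Cut(\phi)\le\min Cut+\epsilon W$. By (3) and (4),
$$\lambda D\,\big(F_x(A^*)-F_x(A')\big)+\ell/(2r)\le4\lambda\Lambda C_0N/R+\epsilon W+O(1).$$
Choose $R$ large and then $\epsilon$ small, so that the right side is at most $cN$. Then $A'$ is $x$-good and $\ell\le2rN$. By Lemma 2, $A'$ lies in a cluster $y$ with $x\in U_y$. The number of vertices on which $\phi$ and $\sigma_y$ differ is at most
$$\ell+2C_0N+R|A\triangle A'|+R|A'\triangle A_y|\le(4r+4C_0)n/R+gn/2.$$
This is at most $\gamma n/4$ for large $R$. □

Fix an order of the clusters, and call the first cluster given by Lemma 4 the *label* of $(x,\phi)$. If $x\notin X$ or $z_w(\phi)<(1-\epsilon)OPT$, the pair has no label.

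## IV. Lower Bounds for Sampling

In this section $x$ is uniform. Its distribution is fixed before the kernel is chosen, so the inputs are not ties tailored to one kernel. A method *succeeds* if its output has overlap at least $\gamma$ with $M(G,w,\xi)$.

### A. From Overlap to Labels

For a fixed seed, let $X_y$ be the set of $x$ on which the kernel's output has label $y$. These sets are disjoint. Each is contained in $U_y$, so it has probability at most $e^{-cN}$.

**Lemma 5.** *Let the kernel be $(\epsilon,\beta)$-accurate. The output of any method can be turned, without further samples, into a guess $\hat y$ such that*
$$\mathbb P[\text{success}]\le\beta+e^{-cN}+8\gamma^{-2}\,\mathbb P[x\in X_{\hat y}].$$

*Proof.* Given the output $\psi$, list the clusters with $|\langle\psi,\sigma_y\rangle|\ge\gamma n/2$. Suppose there are $J$ of them. Sum their vectors with the signs of these inner products. By Cauchy–Schwarz and (2),
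$$(J\gamma n/2)^2\le n\,(Jn+J^2gn),$$
so $J\le8/\gamma^2$. Choose $\hat y$ uniformly from the list, or arbitrarily if it is empty.

If $x\in X_y$ and the method succeeds, then $y$ is listed, by Lemma 4. The kernel's output has no label with probability at most $\beta+e^{-cN}$. □

### B. Edge Sampling

**Lemma 6.** *Expansion of the discrete cube [4]. Let $x$ be uniform on $\{0,1\}^N$, and let $B$ have probability $p>0$.*

1) *If $x'$ resamples each coordinate of $x$ independently with probability $\delta$, then $\mathbb P[x\in B,\ x'\in B]\le p^{2/(2-\delta)}$.*
2) *If $x^i$ is $x$ with bit $i$ flipped, then $\sum_i\mathbb E|\mathbb 1_B(x)-\mathbb 1_B(x^i)|\ge2p\log_2(1/p)$.*

**Theorem 1.** *For every connected motif $Q$ with $r\ge2$ and every $\gamma\in(0,1)$, there are $\epsilon,c_1>0$ such that the following holds for all large even $n$ and all $\delta\in[0,1]$. For every kernel that is $(\epsilon,\beta)$-accurate on Family A, every edge sampling method succeeds on a random $G_x$ with probability at most*
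$$\beta+9\gamma^{-2}e^{-c_1\delta n}.$$

*Proof.* Fix the seed. Draw a deletion mark for every possible edge, whether or not it is present. Let $Z$ be the set of marked switches, and let $\mathcal O$ consist of $Z$ and the bits of $x$ outside $Z$. The sampled graph is a function of $\mathcal O$ and of independent marks. Thus $\hat y$ is independent of $x$ given $\mathcal O$.

Obtain $x'$ from $x$ by resampling the coordinates in $Z$. By Jensen's inequality and Lemma 6,
$$\begin{aligned}\mathbb P[x\in X_{\hat y}]^2&\le\mathbb E\sum_y\mathbb P[x\in X_y\mid\mathcal O]^2=\sum_y\mathbb P[x\in X_y,\ x'\in X_y]\\&\le\sum_y\mathbb P[x\in X_y]^{1+\delta/2}\le e^{-c\delta N/2}.\end{aligned}$$
Average over the seed, apply Lemma 5, and use $N=\Theta(n)$. □

Hence, if $\beta=o(1)$, losing any unbounded expected number of edges makes success unlikely. Yet each lost edge changes the cut values by only $O(1)$, out of a total weight $\Theta(n)$.

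A single edge also has a large effect. The *average sensitivity* [5] of an algorithm on $G$ is the mean, over edges $e$, of the earth mover's distance between its output distributions on $G$ and $G-e$. Plans are compared in Hamming distance.

**Corollary 1.** *For every connected motif with $r\ge2$, there is $\epsilon'>0$ such that every motif-based bisection algorithm with $\mathbb E\,z_w(\phi)\ge(1-\epsilon')OPT$ has average sensitivity $\Omega(n)$ on some bounded-degree graph, for all large even $n$. This holds even if $\phi$ and $-\phi$ are identified.*

*Proof.* Use Family A with $\gamma=1/4$. By Markov's inequality, the output has no label with probability $\beta'\le\epsilon'/\epsilon+e^{-cN}$. Choose $\epsilon'$ so that $\beta'\le c/6$.

Let $f_y(x)$ be the probability of label $y$ on $G_x$. This function vanishes outside $U_y$. Integrating Lemma 6 over its level sets gives
$$\sum_i\mathbb E|f_y(x)-f_y(x^i)|\ge2cN\,\mathbb Ef_y(x).$$
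Summing over $y$, the label distributions at $x$ and $x^i$ have total variation distance at least $c(1-\beta')$ on average over $x$ and $i$. Under any couplings, both labels therefore exist and differ with average probability at least $c(1-\beta')-2\beta'\ge c/2$.

By (2) and Lemma 4, plans with different labels have overlap at most $g+\gamma\le1/2$. They thus differ on at least $n/4$ vertices, under either choice of signs. Finally, $G_x$ and $G_{x^i}$ differ in one edge, and $m=O(N)$. Averaging proves the claim. □

### C. Adaptive Weight Sampling

An adaptive method may concentrate its budget on a few edges. We therefore compare inputs that are close in *every* coordinate, since no allocation distinguishes them quickly.

**Lemma 7.** *Brunn–Minkowski inequality [6]. For a nonempty measurable $B\subseteq[0,1]^N$ and $0<\rho<1$, the set $B'=(1-\rho)B+\rho\,(0,1)^N$ satisfies $\mathrm{vol}(B')\ge\mathrm{vol}(B)^{1-\rho}$.*

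**Theorem 2.** *For every $\gamma\in(0,1)$, there are $\epsilon,c_2>0$ such that the following holds for all large even $n$ and all $\theta\ge n$. Consider Family B with Bernoulli samples, so that $\eta=1$. For every kernel that is $(\epsilon,\beta)$-accurate on this family, every method that takes $\theta$ adaptive weight samples succeeds with probability at most*
$$\beta+17\gamma^{-2}e^{-c_2n^2/\theta}.$$

*Proof.* Fix the seed, and let $f_y(x)=\mathbb P[\hat y=y\mid x]$. Then $\sum_yf_y(x)=1$.

Suppose $\|x-x'\|_\infty\le\rho$. For a switch edge, the two sample means $p,p'$ lie in $[1/4,3/4]$ and differ by at most $\rho/2$. Under $x'$, the likelihood ratio of one answer has second moment
$$1+\frac{(p-p')^2}{p'(1-p')}\le1+2\rho^2.$$
For any other edge the ratio is 1. The bound holds conditionally on every history, so the likelihood ratio of the whole transcript has second moment at most $e^{2\theta\rho^2}$. By Cauchy–Schwarz,
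$$f_y(x)^2\le e^{2\theta\rho^2}f_y(x').\tag{5}$$

For $s>0$, let $B_y=\{x\in X_y:f_y(x)\ge s\}$. Since the sets $X_y$ are disjoint,
$$\mathbb P[x\in X_{\hat y}]=\sum_y\int_{X_y}f_y\le s+\sum_y\mathrm{vol}(B_y).\tag{6}$$
Form $B'_y$ as in Lemma 7. It lies in the cube, and each of its points is within $\ell_\infty$-distance $\rho$ of a point of $B_y$. By (5), $f_y\ge s^2e^{-2\theta\rho^2}$ on $B'_y$. Since $\mathrm{vol}(B_y)\le e^{-cN}$, Lemma 7 gives $\mathrm{vol}(B'_y)\ge e^{cN\rho}\,\mathrm{vol}(B_y)$. Hence
$$1\ge\sum_y\int_{B'_y}f_y\ge s^2e^{cN\rho-2\theta\rho^2}\sum_y\mathrm{vol}(B_y).$$
Take $\rho=cN/(4\theta)<1$ and $s=\exp(-c^2N^2/(24\theta))$. Then $\sum_y\mathrm{vol}(B_y)\le s$, so (6) is at most $2s$. Lemma 5 completes the proof, using $\theta\ge n$ and $N=\Theta(n)$. □

On the same family, $OPT=\Theta(m)$. By Hoeffding's inequality and a union bound over all plans, $O(n/\epsilon^2)$ uniform samples suffice to find a $(1-\epsilon)$-approximate plan. Thus quality costs linearly many samples, whereas a constant overlap with constant probability costs quadratically many.

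Theorem 2 also applies to two runs of one accurate sampling method that share a seed but draw fresh samples. The first run can serve as the kernel, since a kernel can simulate samples from $w$.

## V. A Matching Kernel

We now show that neither exponent can be improved. The kernel combines the exponential mechanism with correlated sampling, a known route to replicability [7]. The collision formula in the proof is that of Moulton and Jiang [8].

Let $\tau=6n/\epsilon$, and give each plan the score $S(\phi)=\tau z_w(\phi)/W$, or 0 if $W=0$. The seed consists of independent standard exponential variables $\xi_\phi$. The kernel $M^*$ returns the plan minimizing $\xi_\phi e^{-S(\phi)}$.

**Theorem 3.** *For even $n\ge4$ and $\epsilon\in(0,1)$, the kernel $M^*$ is $(\epsilon,e^{-n})$-accurate on all inputs. Its output can be reproduced exactly with the following probabilities.*

1) *Suppose $w$ consists of motif weights, $G$ has maximum degree at most $d$, and $W\ge n/2$. Running $M^*$ on the motif weights of an edge sample gives the same plan with probability at least $e^{-C\delta n/\epsilon}$, where $C$ depends only on $Q$ and $d$.*
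2) *Let $\bar\theta=\theta W/(m\eta)\ge8$. With $\theta$ weight samples at uniformly random edges, a method returns the same plan with probability at least*
$$\frac{1-4/\bar\theta}{1+\sqrt{e^{4\tau^2/\bar\theta}-1}}\ \ge\ \frac14\exp\Big(-\frac{72n^2}{\epsilon^2\bar\theta}\Big).$$

*Proof.* The kernel returns $\phi$ with probability $P(\phi)\propto e^{S(\phi)}$. Averaging over all plans shows that $OPT\ge W/3$. The kernel thus fails with probability at most $2^ne^{-\tau\epsilon/3}\le e^{-n}$.

Use the same seed with scores $S+\Delta$, and put $Z=\Delta(\psi)-\Delta(\phi)$. A plan $\phi$ wins under both scores exactly when $\xi_\psi\ge\xi_\phi e^{S(\psi)-S(\phi)}\max\{1,e^Z\}$ for every $\psi$. This event has probability $P(\phi)/\mathbb E_{\psi\sim P}\max\{1,e^Z\}$. Summing over $\phi$ and applying Jensen's inequality gives
$$\mathbb P[\text{same plan}]\ge\frac1{\mathbb E_{\phi,\psi\sim P}\max\{1,e^Z\}}.\tag{7}$$

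For part 1, let $w'$ be the motif weights of the sample, with zero on deleted edges. Then $|\Delta|\le2\tau\|w-w'\|_1/W$, so (7) is at least $\exp(-4\tau\|w-w'\|_1/W)$. Each deletion creates or destroys $O_{Q,d}(1)$ instances, so $\mathbb E\|w-w'\|_1=O_{Q,d}(\delta n)$. Jensen's inequality proves the claim.

For part 2, accept a sampled edge with probability equal to its sampled value divided by $\eta$. Given that $j\ge1$ edges are accepted, they are independent with distribution $w/W$. Score each plan by $\tau$ times the fraction of accepted edges that it does not cut.

For fixed $\phi,\psi$, the variable $Z$ is then a sum of $j$ independent centered terms, each in an interval of length $2\tau/j$. Thus $\mathbb Ee^Z\ge1$, and Hoeffding's lemma gives $\mathbb Ee^{2Z}\le e^{2\tau^2/j}$. It follows that
$$\mathbb E\max\{1,e^Z\}\le1+\mathbb E|e^Z-1|\le1+\sqrt{e^{2\tau^2/j}-1}.$$
Average (7) over the samples, again by Jensen's inequality. By Chebyshev's inequality, $j\ge\bar\theta/2$ with probability at least $1-4/\bar\theta$, which completes the proof. □

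Family A meets the conditions of part 1, and Family B has $\bar\theta\ge\theta/4$. For $(\epsilon,e^{-n})$-accurate kernels, the best success probabilities on these families are therefore $e^{-\Theta(\delta n)}$ and $e^{-\Theta(n^2/\theta)}$, up to constant prefactors. On Family B, the best probability tends to 0 when $n\le\theta=o(n^2)$, and to 1 when $\theta/n^2\to\infty$.

## VI. Related Work

We discuss four related lines of work.

**Sampling for Partitioning** has mainly been analyzed through objective values. This includes SMGP [1], motif cut sparsifiers [9], and modularity under edge sampling [10]. Garg, He and Papakonstantinou [11] prove that finding a bisection with additive error $\epsilon n^2$ takes $\Omega(n/\epsilon^2)$ adjacency queries. Our bounds concern which near-optimal partition is returned.

**Sensitivity** of graph algorithms was studied by Varma and Yoshida [5]. Fleming and Yoshida [12] prove worst-case sensitivity $n^{\Omega(1)}$ for near-optimal maximum cut and vertex cover, and ask whether their techniques extend to average sensitivity. Further bounds based on label cover appear in [13]. Corollary 1 gives a linear bound on average sensitivity for bisection by a different method. Theorem 1 shows in addition that almost all correlation is lost, at the optimal exponential rate.

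**Replicability** [14] asks for identical outputs on fresh samples under a shared seed. Quadratic costs in the dimension are known for exact replication [7], [15] and for list replication of coin biases [16]. Hopkins, Impagliazzo and Ye [17] show that approximate agreement restores a linear dependence for improper agnostic learning. Theorem 2 shows that for bisection the quadratic cost persists under arbitrarily weak constant agreement and adaptive sampling. The link between replicability and isoperimetry appears in [15], and Brunn–Minkowski was applied to rounding partitions in [18]. The hypercontractive step in Theorem 1 follows Bogdanov and Mossel [19].

**Overlap Gaps** are a standard obstruction to stable algorithms [20], including in diluted hypergraph models [21]. Lemma 2 uses this phenomenon, together with Frieze's combination of a second moment bound and concentration [22]. Encoding conjunctions through a balance constraint goes back to Feige [23]. Our construction adds the property that each cluster is rarely near-optimal, and realizes the clusters with the induced counts of any connected motif.

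## VII. Conclusion and Future Work

In this paper, we showed that a near-optimal kernel cannot prevent the domino effect in motif-based bisection, and we determined its exponent on our instances under edge sampling and adaptive weight sampling.

Several questions remain open. Our lower bounds need exact balance and an approximation ratio close to 1, so they do not cover modularity, conductance, or heuristics with weaker guarantees. It would be interesting to find the best ratio at which $O(n)$ samples can reproduce most of a partition. Theorem 2 treats the weights as a black box and does not constrain methods that also count instances directly. Finally, the matching kernel takes exponential time, and it is open how closely a practical kernel can approach it.

## References

[1] S. Huang, Y. Li, Z. Bao, and Z. Li, "Towards efficient motif-based graph partitioning: An adaptive sampling approach," in *ICDE*, 2021.

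[2] K. Paramonov, D. Shemetov, and J. Sharpnack, "Estimating graphlet statistics via lifting," in *KDD*, 2019.

[3] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[4] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[5] N. Varma and Y. Yoshida, "Average sensitivity of graph algorithms," arXiv:1904.03248.

[6] R. J. Gardner, "The Brunn–Minkowski inequality," *Bulletin of the AMS*, vol. 39, 2002.

[7] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell, "Stability is stable: Connections between replicability, privacy, and adaptive generalization," in *STOC*, 2023.

[8] R. Moulton and Y. Jiang, "Maximally consistent sampling and the Jaccard index of probability distributions," in *ICDM*, 2018.

[9] M. Kapralov, M. Makarov, S. Silwal, C. Sohler, and J. Tardos, "Motif cut sparsifiers," in *FOCS*, 2022.

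[10] C. McDiarmid and F. Skerman, "Modularity and partially observed graphs," arXiv:2112.13190.

[11] S. Garg, S. He, and P. A. Papakonstantinou, "Query lower bounds for correlation clustering under memory constraints," arXiv:2605.23104.

[12] N. Fleming and Y. Yoshida, "Sensitivity lower bounds for approximation algorithms," arXiv:2411.02744.

[13] N. Fleming, M. Hopkins, and Y. Yoshida, "Sensitivity and locality lower bounds via low-soundness label cover," arXiv:2604.02582.

[14] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *STOC*, 2022.

[15] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye, "Replicability in high dimensional statistics," in *FOCS*, 2024.

[16] M. Chen, A. Bastan, A. Pavan, and N. V. Vinodchandran, "The price of list replicability: Tight bounds for bias estimation," arXiv:2611.04532.

[17] M. Hopkins, R. Impagliazzo, and C. Ye, "Approximate replicability in learning," arXiv:2510.20200.

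[18] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, and N. V. Vinodchandran, "Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma," preprint, 2023.

[19] A. Bogdanov and E. Mossel, "On extracting common random bits from correlated sources," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[20] D. Gamarnik, "The overlap gap property: A topological barrier to optimizing over random structures," *PNAS*, vol. 118, 2021.

[21] W.-K. Chen, D. Gamarnik, D. Panchenko, and M. Rahman, "Suboptimality of local algorithms for a class of max-cut problems," *Annals of Probability*, vol. 47, 2019.

[22] A. M. Frieze, "On the independence number of random graphs," *Discrete Mathematics*, vol. 81, 1990.

[23] U. Feige, "Relations between average case complexity and approximation complexity," in *STOC*, 2002.
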